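# Information Bounds and Root n Estimation in Nonlinear Errors-in-Variables Models with Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument can identify a nonlinear regression on a mismeasured scalar regressor when it is independent of the first-stage disturbance (Schennach (2007)). For general specifications, however, root n consistency rests on the assumption that suitable moment functions exist and have finite variance. When they exist, and how precise an estimator can be, have remained open questions.

We derive the semiparametric information bound under support and differentiability conditions. For smooth, identified specifications with nonsingular information, we construct an estimator that attains the bound, given a suitable estimate of the conditional variance. We then find the directions in which the information vanishes, assuming finite moments, a first-stage disturbance with positive density, and conditional variances that decay at most polynomially. The coefficient on a kink, or on a rapidly converging sigmoid or bump, added to a polynomial has zero information whatever the distribution of the instrument. For a broad class of nonpolynomial specifications, an explicit subspace of directions always has zero information. Among instrument densities that are locally bounded away from zero and have monotone tails, this subspace is the entire null space for every specification in the class if and only if the density satisfies Krein's logarithmic integral condition.

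## 1 Introduction

In the linear model with a mismeasured regressor, one rank condition on the instruments delivers both identification and root n consistency. The literature on the nonlinear model

$$y=g(x^*,\theta)+\Delta y,\qquad x=x^*+\Delta x$$

has sought the same two results since Amemiya (1985) showed that ordinary instrumental variable methods fail there.

Hausman, Ichimura, Newey, and Powell (1991) obtained both for polynomials. Newey (2001) gave a consistent estimator for general $g$, taking identification as given. Schennach (2007) proved nonparametric identification. She also proposed a root n estimator built from moment functions divided by the density of the instrument, and Wang and Hsiao (2011) gave related results for integrable $g$. Zinde-Walsh (2009) revised the identification argument, noted that one of the weighting functions is degenerate, and replaced the affected moment conditions by limits of moments. Such limits identify the parameters but do not establish a rate. Evdokimov and Zeleneev (2023) obtain root n inference by letting the measurement error shrink with the sample size.

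To our knowledge, this work does not determine which parameters can be estimated at the rate $n^{-1/2}$ when the measurement error is fixed. Schennach also leaves efficiency as an open problem. This paper addresses both questions. Throughout, the regressor is scalar, all moments are finite, and the first-stage disturbance has a positive density. The negative results also assume that conditional variances decay at most polynomially.

First, we obtain the information bound under support and differentiability conditions (Theorem 1). A parameter with zero information has no regular root n estimator.

Second, we show that the polynomial result does not extend to many standard specifications. If $g$ is a polynomial plus a term that is $o(1/|x^*|)$ in one tail, the coefficient on that term has zero information for every instrument distribution (Theorem 2). For a class that includes splines, logit, probit and rational functions, we give an explicit subspace $\mathcal N$ of directions that are always uninformative (Theorem 3). In the rational fraction design that Schennach simulates, $\mathcal N$ is the whole parameter space.

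Third, we determine which instruments make all the remaining directions informative. Let $p$ be the density of the first-stage prediction, assumed locally bounded away from zero with monotone tails. The null space of the information equals $\mathcal N$ for every specification in the class if and only if

$$\int\frac{\log p(z)}{1+z^2}\,dz>-\infty. \tag{K}$$

This is Krein's condition from the moment problem (Akhiezer (1965)). It fails for normal and exponential tails. With a normal or bounded instrument, no parameter of a nonpolynomial rational regression function has positive information (Theorem 4).

Fourth, for smooth identified models we construct an asymptotically normal estimator (Theorem 5). It uses a known bound on one moment of the disturbance and no estimate of $p$. It is root n consistent under (K) when $\mathcal N=\{0\}$, and efficient when a suitable conditional variance estimate is supplied.

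Several ideas are borrowed. Eliminating a latent distribution by projection is Bonhomme's (2012) functional differencing. Tsiatis and Ma (2004) use such projections when the measurement error distribution is specified. The form of our bound follows Chamberlain (1987) and Ai and Chen (2003). Point identification with zero information is studied by Chamberlain (2010) and, for inverse density weighting, by Khan and Tamer (2010). Our estimator adapts the balancing weights of Hirshberg and Wager (2021).

## 2 Review of Some Results from Fourier Analysis

We write $\hat f(\zeta)=\int f(t)e^{i\zeta t}dt$, understood as a tempered distribution. A dot denotes a derivative and a prime denotes a transpose. The letter $C$ denotes a constant that may change from line to line. A smooth function is *flat* if it and all its derivatives vanish at the origin.

We use four classical facts. The first two are in Hörmander (1990, Chapter 2), the third in Koosis (1998), and the fourth in Akhiezer (1965).

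**(F1)** A distribution $T$ supported at the origin is a finite combination of derivatives of $\delta$. Let $\operatorname{ord}T$ be the highest derivative present, with $\operatorname{ord}0=-\infty$. Then $T$ is the transform of a polynomial of degree $\operatorname{ord}T$. If a smooth $\omega$ vanishes to exact order $j\le\operatorname{ord}T$ at the origin, then $\operatorname{ord}(\omega T)=\operatorname{ord}T-j$. If it vanishes to an order greater than $\operatorname{ord}T$, then $\omega T=0$.

**(F2)** If $\sigma$ is flat and $\vartheta$ is a smooth cutoff equal to one near the origin, then $\vartheta(\zeta/\epsilon)\sigma(\zeta)\to0$ with all its derivatives as $\epsilon\to0$. Hence a sum of products of flat functions and distributions is zero if it vanishes away from the origin.

**(F3)** (F. and M. Riesz.) A finite complex measure whose transform vanishes on a half-line $(0,\infty)$ or $(-\infty,0)$ has a density $f$. Either $f=0$ or $\int\log|f(z)|(1+z^2)^{-1}dz>-\infty$.

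**(F4)** (Carleman.) A finite positive measure $\mu$ is determined by its moments if $\sum_{j\ge1}(\int z^{2j}d\mu)^{-1/2j}=\infty$.

## 3 The Information Bound

We consider the model of Schennach (2007):

$$\begin{aligned}
y&=g(x^*,\theta)+\Delta y, & &E[\Delta y\mid w,u]=0,\\
x&=x^*+\Delta x, & &E[\Delta x\mid w,u,y]=0,\\
x^*&=X(w,\alpha)-u, & &u\text{ independent of }w,\quad E[u]=0.
\end{aligned}\tag{1}$$

The data are independent draws of $(x,y,w)$. The parameter $\beta=(\alpha,\theta)\in\mathbb R^d$ has true value $\beta^*$, and $\alpha$ may be absent. The distribution $F$ of $u$ is unspecified, with true value $F^*$ and characteristic function $\phi$. We write $z=X(w,\alpha^*)$, $g=g(\cdot,\theta^*)$ and $\gamma=\hat g$.

Let $Y=(x,y,xy)'$ and

$$k(w,u,\beta)=\big(t,\ g(t,\theta),\ t\,g(t,\theta)\big)'\Big|_{t=X(w,\alpha)-u},\qquad m(w,\beta,F)=\int k(w,u,\beta)\,dF(u).$$

Then $E[Y\mid w,u]=k(w,u,\beta^*)$. Put $m(w)=E[Y\mid w]$, $\Sigma(w)=\operatorname{Var}(Y\mid w)$ and $D(w)=\partial m(w,\beta^*,F^*)/\partial\beta'$. The following is maintained throughout.

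**Assumption 1.** (i) The variables $x,y,w,u$ have moments of all orders, and $u$ has an everywhere positive density. (ii) $\Sigma(w)$ is nonsingular and $E[D'\Sigma^{-1}D]$ is finite. (iii) At $\theta^*$, both $g$ and $\partial g/\partial\theta$ are bounded by a polynomial, and the $\theta$-columns of $D$ are obtained by differentiating under the integral. (iv) $\partial X(w,\alpha^*)/\partial\alpha$ has a finite, nonsingular second moment matrix.

**Definition 1.** A function $a(w)\in\mathbb R^3$ is *valid* if $E[a'\Sigma a]<\infty$ and $E[a'(Y-m)\mid u]=cu$ for a constant $c$. The set of valid functions is $\mathcal A$. The information matrix $\mathcal I$ is defined by

$$v'\mathcal Iv=\sup_{a\in\mathcal A\setminus\{0\}}\frac{(E[a'D]v)^2}{E[a'\Sigma a]}.$$

Validity says that $E[a'Y]$ does not respond to mean-preserving changes in $F$. Note that $\mathcal Iv=0$ if and only if $E[a'D]v=0$ for every valid $a$.

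To show that nothing else in the data carries information, we need a further condition.

**Assumption 2.** (i) For almost every $w$, the conditional distribution of $(u,y,x)$ has the same null sets as the product of its three marginals. (ii) The model contains a family $P_\beta$ through the true distribution that is differentiable in quadratic mean at $\beta^*$, with score $S$ satisfying $E[(Y-m)S'\mid w]=D(w)$.

For a smooth specification with polynomially bounded derivatives, this holds when $\Delta x$ and $\Delta y$ are independent normal errors. It also holds in the binary choice designs of Section 6.

We perturb the nuisance distributions by multiplying the law of $(w,u,y,x)$ by

$$(1+t\rho_1(w))\,(1+t\rho_2(u))\,(1+t\rho_3(w,u,y,x)),\tag{2}$$

where the $\rho_j$ are bounded and

$$E\rho_1=E\rho_2=E[\rho_2u]=0,\qquad E[\rho_3\mid w,u]=E[\rho_3\Delta y\mid w,u]=E[\rho_3\Delta x\mid w,u,y]=0.$$

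For small $t$, these perturbations satisfy (1) with the same $\beta^*$. They also preserve tail conditions such as the existence of a moment generating function. Their observed scores $E[\rho_1+\rho_2+\rho_3\mid x,y,w]$ form a linear space $\mathcal T$.

A *local sequence* is obtained by setting $t=n^{-1/2}$ in (2) or in $P_{\beta^*+tv}$. An estimator is *regular* if its error, multiplied by $\sqrt n$, has the same limiting distribution along all local sequences.

**Lemma 1.** *Under Assumption 2(i), the square integrable, mean zero functions of $(x,y,w)$ orthogonal to $\mathcal T$ are exactly the functions $a'(Y-m)$ with $a\in\mathcal A$.*

The proof is in the Appendix.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $\mathcal I$ is nonsingular, the asymptotic covariance matrix of any regular estimator of $\beta$ is at least $\mathcal I^{-1}$.*

*(b) Suppose $\mathcal Iv=0$ and $\ell'v\neq0$. For every estimator $T_n$ and every $M>0$, there are two local sequences such that, for all large $n$, at least one gives probability above $1/3$ to the event $\sqrt n\,|T_n-\ell'\beta|>M$. In particular, $\ell'\beta$ has no regular estimator.*

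In case (b) we say that $\ell'\beta$ has *zero information*.

**Proof.** By Assumption 2(ii), $E[a'(Y-m)S']=E[a'D]$. Lemma 1 then shows that $\mathcal I$ is the variance of the projection $S^\circ$ of $S$ on the orthogonal complement of $\mathcal T$.

(a) The function $\mathcal I^{-1}S^\circ$ is the efficient influence function of $\beta$ relative to the tangent cone $\mathcal T\cup\{v'S:v\in\mathbb R^d\}$. For any tangent cone, the variance of the efficient influence function bounds from below the asymptotic covariance of regular estimators (van der Vaart (1998), Theorem 25.20).

(b) Scale $v$ so that $\ell'v=3M$. Since $v'S^\circ=0$, some $\tau\in\mathcal T$ satisfies $E(v'S-\tau)^2\le1/4$. Let $Q_n$ and $\tilde Q_n$ be the local sequences with scores $v'S$ and $\tau$. Then

$$n\int\big(dQ_n^{1/2}-d\tilde Q_n^{1/2}\big)^2\to\tfrac14E(v'S-\tau)^2\le\tfrac1{16}.$$

The total variation distance between their $n$-fold products is therefore at most $1/4+o(1)$. Their values of $\ell'\beta$ differ by $3M/\sqrt n$, so the two error probabilities sum to at least $3/4-o(1)$. For large $M$, this is incompatible with a common limiting distribution. ∎

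## 4 The Null Space of the Information

The function $a=(b(w),0,0)'$ is valid for every bounded $b$. By Assumption 1(iv), every null vector of $\mathcal I$ thus has a zero $\alpha$-component. We may write

$$\ker\mathcal I=\{0\}\times\mathcal K.$$

This section computes $\mathcal K$. For a direction $v$ in the $\theta$-space, let $h_v=v'\partial g(\cdot,\theta^*)/\partial\theta$ and $\eta_v=\hat h_v$.

### 4.1 Heuristic treatment

The transforms of $E[y\mid z]$ and $E[xy\mid z]$ are $\gamma\phi$ and $-i\dot\gamma\phi$. Weights $\sigma_0(\zeta)$ and $\sigma_1(\zeta)$ eliminate $\phi$ when

$$\sigma_0\gamma+\sigma_1\dot\gamma=0\qquad(\zeta\ne0).$$

Two obstacles arise. The equation is homogeneous in $\gamma$, so any information about scale must come from the single point $\zeta=0$. In addition, a finite variance forces the weights to be smooth, and the thinner the tails of $z$, the smoother they must be. If they must be analytic, their ratio cannot match a function $\dot\gamma/\gamma$ that has different analytic expressions on the two sides of the origin.

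### 4.2 General case

**Assumption 3.** For some $c>0$ and $r\ge0$, the smallest eigenvalue of $\Sigma(w)$ is at least $c(1+|z|)^{-r}$.

This holds when $\Delta x$ and $\Delta y$ are nondegenerate and independent of each other and of $(w,u)$. In that case $Y-k$ is the image of the uncorrelated variables $(\Delta x,\Delta y,\Delta x\Delta y)$ under a unit triangular matrix with polynomially bounded entries.

Under Assumption 3, the Cauchy–Schwarz inequality gives, for each valid $a$,

$$E\big[|a|(1+|z|)^j\big]\le C_a\big(E(1+|z|)^{2j+r}\big)^{1/2}\quad\text{for all }j.\tag{3}$$

Whenever the left side is finite for all $j$, define signed measures by $\int f\,d\mu_0=E[a_2f(z)]$ and $\int f\,d\mu_1=E[a_3f(z)]$, and set

$$Lf(t)=\int f(z+t)\,d\mu_0(z)+\int(z+t)f(z+t)\,d\mu_1(z).$$

For polynomially bounded $f$,

$$\widehat{Lf}=\sigma_0\hat f+\sigma_1\frac{d\hat f}{d\zeta},\qquad \sigma_0(\zeta)=\int e^{-i\zeta z}d\mu_0,\qquad\sigma_1(\zeta)=-i\int e^{-i\zeta z}d\mu_1,$$

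and both $\sigma_j$ are smooth.

**Lemma 2.** *Let $E[a'\Sigma a]<\infty$ and $E[|a|(1+|z|)^j]<\infty$ for all $j$. Then $a$ is valid if and only if $Lg$ is almost everywhere affine, that is,*

$$\sigma_0\gamma+\sigma_1\dot\gamma=c_0\delta+c_1\dot\delta\tag{4}$$

*for constants $c_0,c_1$. Moreover,*

$$E[a'D]\binom0v=\int Lh_v(-u)\,dF^*(u).\tag{5}$$

**Proof.** By independence, $E[a'Y\mid u]=E[a_1z]-uE[a_1]+Lg(-u)$. Its mean is $E[a'm]$. The first claim follows because $u$ has mean zero and a positive density. Equation (5) is Fubini's theorem. ∎

The first obstacle can now be established.

**Theorem 2.** *Let Assumptions 1 and 3 hold. Suppose $g=P+c\,h_v$, where $P$ is a polynomial, $c\ne0$, and $t\,h_v(t)\to0$ as $t\to-\infty$ or as $t\to+\infty$. Then $v\in\mathcal K$.*

**Proof.** Take the limit to be at $-\infty$ and let $a$ be valid. Then $cLh_v=Lg-LP$ is almost everywhere a polynomial. For $t\le0$, the quantity $(1+|z+t|)\,|h_v(z+t)|$ is bounded by a polynomial in $|z|$ that does not depend on $t$. Dominated convergence gives $Lh_v(t)\to0$ as $t\to-\infty$. The polynomial is therefore zero, and so is (5). ∎

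To find all of $\mathcal K$, we restrict the behavior of $\gamma$.

**Assumption 4.** The function $g$ is not almost everywhere a polynomial. On $(0,\infty)$, $\gamma$ and every $\eta_v$ are real analytic functions. On some interval $(0,\epsilon)$, $\gamma$ is a finite sum of terms $\zeta^\lambda(\log\zeta)^lf(\zeta)$, with $\lambda$ real, $l$ a nonnegative integer, and $f$ holomorphic near zero.

Since $g$ is real, $\gamma(-\zeta)=\overline{\gamma(\zeta)}$, so the same holds on the negative axis.

**Definition 2.** The function $g$ is *unbranched* if a single function $\kappa$, meromorphic near zero, equals $\dot\gamma/\gamma$ on both sides of the origin. Otherwise $g$ is *branched*.

Two families illustrate the distinction.

- If some derivative of $g$ is a measure with exponential tails, then away from zero $\gamma$ is a negative power of $\zeta$ times a function holomorphic in a strip. Splines, logit and probit are therefore unbranched.
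- A nonpolynomial rational function without real poles is branched. By the residue theorem, $\gamma$ is an exponential polynomial on each half-line, with exponents given by the poles in the upper and lower half-planes respectively. These two entire functions are not proportional, so their logarithmic derivatives differ.

In the unbranched case, the leading term of $\gamma$ shows that $\dot\gamma/\gamma=O(1/|\zeta|)$. The order $s$ of the pole of $\kappa$ at zero is thus 0 or 1. For distributions $T$ near the origin, define

$$\Lambda T=\zeta^s\dot T-(\zeta^s\kappa)\,T.$$

If $T$ is a constant multiple of $\gamma$ on each side of the origin, then $\Lambda T$ is supported at the origin.

**Definition 3.** Let $\mathcal N$ be the set of directions $v$ such that

(N1) $\eta_v=c\gamma$ on $(0,\infty)$ for some complex $c$, possibly zero; and

(N2) if $g$ is unbranched, $\operatorname{ord}\Lambda\eta_v\le\operatorname{ord}\Lambda\gamma-2$.

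When $\operatorname{ord}\Lambda\gamma\le1$, condition (N2) means $\Lambda\eta_v=0$. The subspace $\mathcal N$ depends only on the specification and on $\theta^*$.

**Assumption 5.** The variable $z$ has a density $p$ that is bounded away from zero on bounded sets and is eventually monotone in each tail.

**Theorem 3.** *Let Assumptions 1 and 4 hold.*

*(a) Under Assumption 3, $\mathcal N\subseteq\mathcal K$, whatever the distribution of $z$.*

*(b) Under Assumption 5 and (K), $\mathcal K\subseteq\mathcal N$. More precisely, for every $v\notin\mathcal N$ there is a bounded valid $a$ for which (5) is nonzero.*

The proof uses two lemmas, both proved in the Appendix.

**Lemma 3.** *Under Assumption 4, suppose smooth functions $\sigma_0,\sigma_1$ satisfy $\sigma_0\gamma+\sigma_1\dot\gamma=0$ away from the origin. If they are not both flat, then $g$ is unbranched.*

**Lemma 4.** *Let Assumption 5 and (K) hold. For each $\epsilon>0$ there is a smooth $\chi$, supported in $[-\epsilon,\epsilon]$ with $\chi(0)>0$, such that*

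$$\Big|\int\chi(\zeta-\zeta_0)f(\zeta)e^{i\zeta z}d\zeta\Big|\le C_f\,p(z)\,e^{-\sqrt{|z|}}$$

*whenever $\zeta_0$ is real and $f$ is holomorphic on the disc $|\zeta-\zeta_0|<2\epsilon$.*

**Proof of Theorem 3.** (a) Let $v\in\mathcal N$ and let $a$ be valid. By (4) and (N1), $\widehat{Lh_v}=\sigma_0\eta_v+\sigma_1\dot\eta_v$ vanishes away from the origin. We show that it is zero, which makes (5) zero.

If $\sigma_0$ and $\sigma_1$ are both flat, this is (F2). Otherwise $g$ is unbranched by Lemma 3, and $\sigma_0=-\kappa\sigma_1$ on a punctured neighborhood of zero. If $s=1$, boundedness of $\sigma_0$ forces $\sigma_1(0)=0$. Thus $\omega=\sigma_1/\zeta^s$ is smooth, and $\sigma_0T+\sigma_1\dot T=\omega\Lambda T$ near zero for every $T$.

Let $\nu=\operatorname{ord}\Lambda\gamma$. If $\nu\le1$, then $\Lambda\eta_v=0$ by (N2). If $\nu\ge2$, then (4) and (F1) force $\omega$ to vanish to order at least $\nu-1$. Since $\operatorname{ord}\Lambda\eta_v\le\nu-2$, we again have $\omega\Lambda\eta_v=0$.

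(b) Consider $\sigma_0,\sigma_1$ of the form $\chi(\zeta-\zeta_0)f(\zeta)$, as in Lemma 4. The corresponding complex measures $\mu_0,\mu_1$ have densities bounded by $Cp$. Dividing these densities by $p$ gives a bounded function $a=(0,a_2(z),a_3(z))'$. If (4) holds, the real and imaginary parts of $a$ are valid.

Suppose (5) vanishes for all bounded valid functions. Fourier inversion then gives

$$\langle\sigma_0\eta_v+\sigma_1\dot\eta_v,\ \phi\rangle=0\tag{6}$$

for every such pair satisfying (4).

Choose $\zeta_0>0$ with $\gamma(\zeta_0)\phi(\zeta_0)\ne0$. Choose $\epsilon<\zeta_0/2$ so that $\gamma$ extends holomorphically to the disc of radius $2\epsilon$ around $\zeta_0$. For real $\tau$, take

$$\sigma_0=-\chi(\zeta-\zeta_0)e^{i\tau\zeta}\dot\gamma,\qquad\sigma_1=\chi(\zeta-\zeta_0)e^{i\tau\zeta}\gamma.$$

These satisfy (4). As $\tau$ varies, (6) says that the Fourier transform of $\chi(\zeta-\zeta_0)(\gamma\dot\eta_v-\dot\gamma\eta_v)\phi$ vanishes. Hence $\eta_v/\gamma$ is constant near $\zeta_0$, and analyticity gives (N1).

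Now let $g$ be unbranched and suppose (N2) fails. Then $j=\operatorname{ord}\Lambda\eta_v$ satisfies $j\ge\max(\nu-1,0)$. With $\epsilon$ small, take

$$\sigma_0=-\chi\,\zeta^{j+s}\kappa,\qquad\sigma_1=\chi\,\zeta^{j+s}.$$

The left side of (4) is $\chi\zeta^j\Lambda\gamma$, which has order at most one, so (4) holds. But $\chi\zeta^j\Lambda\eta_v$ is a nonzero multiple of $\delta$, and $\phi(0)=1$. This contradicts (6). ∎

### 4.3 Necessity of Krein's condition

**Theorem 4.** *Let Assumptions 1 and 3 hold.*

*(a) Suppose $g$ satisfies Assumption 4 and is branched, and $\sum_{j\ge1}(Ez^{2j})^{-1/2j}=\infty$. Then $\mathcal K$ is the whole $\theta$-space.*

*(b) Let $g(t,\theta)=1/(1+(t-\theta)^2)$, and let $p$ be the density of the absolutely continuous part of the distribution of $z$. Then $\mathcal N=\{0\}$, but $\theta$ has zero information unless (K) holds.*

The condition in (a) covers bounded, normal and logistic instruments.

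**Proof.** (a) Let $a$ be valid. By Lemma 3, $\sigma_0$ and $\sigma_1$ are flat, so all moments of $\mu_0$ and $\mu_1$ vanish.

Let $N_j$ be the $L^{4j+r}$ norm of $1+|z|$. Monotonicity of $L^q$ norms and the hypothesis give $\sum1/N_j=\infty$. By (3),

$$\Big(\int z^{2j}d|\mu_i|\Big)^{-1/2j}\ge c\,N_j^{-1-r/4j}.$$

Indices with $N_j>j^2$ contribute a finite amount to $\sum1/N_j$. For the other indices, $N_j^{-r/4j}$ is bounded away from zero. The displayed terms therefore have an infinite sum. By (F4), the positive and negative parts of $\mu_i$ coincide. Thus $L=0$, and (5) vanishes for every $v$.

(b) Here $\gamma=\pi e^{i\theta^*\zeta-|\zeta|}$ and $\eta_v=iv\zeta\gamma$, so (N1) fails for $v\ne0$.

For a valid $a$, Equation (4) gives $\sigma_0+(i\theta^*-1)\sigma_1=0$ on $(0,\infty)$. The measure $\mu_0+(\theta^*+i)\mu_1$ thus has a transform vanishing on a half-line. By (F3) it has a density, which must be $f=bp$ with $b(z)=E[a_2+(\theta^*+i)a_3\mid z]$.

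By Assumption 3, $\psi=|b|^2(1+|z|)^{-r}p$ is integrable. If $f\neq0$, then almost everywhere

$$\log p=2\log|f|-r\log(1+|z|)-\log\psi\ \ge\ 2\log|f|-r\log(1+|z|)-\psi,$$

and (F3) yields (K). So if (K) fails, then $f=0$. Since $\mu_0$ and $\mu_1$ are real, both vanish, and so does (5). ∎

The specification in (b), with normal $u$, $\Delta x$ and $\Delta y$, satisfies Assumptions 1 to 4. Theorems 3 and 4 therefore give the following.

**Corollary 1.** *Fix a density $p$ that has finite moments and satisfies Assumption 5. Then $\mathcal K=\mathcal N$ in every model with this density that satisfies Assumptions 1, 3 and 4 if and only if (K) holds.*

## 5 Semiparametric Estimation

### 5.1 Definition of the estimator

**Assumption 6.** The point $\beta^*$ is interior to a compact convex set $\mathcal B$. The function $k$ is twice continuously differentiable in $(u,\beta)$. It and these derivatives are bounded by $C(1+|w|)^q(1+|u|)^q$. For a known $C_F$, the distribution $F^*$ belongs to the set $\mathcal F$ of mean zero distributions with $\int|u|^{q+2}dF\le C_F$.

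**Assumption 7.** The only $(\beta,F)\in\mathcal B\times\mathcal F$ with $m(w,\beta,F)=m(w)$ almost surely is $(\beta^*,F^*)$.

We set aside a pilot sample of size $n_0=\lceil\sqrt n\,\rceil$, a negligible fraction of the data. Let $\mathbb P_n$ denote the average over the other $n$ observations. As in weighted least squares, the estimator uses a working variance $\Omega$.

**Assumption 8.** (i) $\Omega(w)$ is positive definite, and $\Omega$ and $\Omega^{-1}$ are bounded by polynomials in $|w|$. Also $\Sigma\le C\Omega$ and $|\Omega^{-1/2}\partial_uk(w,u,\beta^*)|\le C(1+|u|)^q$. (ii) An estimate $\hat\Omega$, based on the pilot sample, satisfies $\hat\Omega(w_1)-\Omega(w_1)\to_p0$. With probability approaching one, $C^{-1}\Omega(w_i)\le\hat\Omega(w_i)\le C\Omega(w_i)$ for all $i\le n$.

If $\|\Sigma(w)\|\le C(1+|w|)^{2q}$, one may simply take $\hat\Omega=\Omega=(1+|w|)^{2q}I_3$. Efficiency is obtained with $\Omega=\Sigma$. For example, if $w$ is bounded and the eigenvalues of $\Sigma$ lie in a known compact subinterval of $(0,\infty)$, a nearest neighbor estimate (Stone (1977)) with truncated eigenvalues satisfies the assumption.

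Define

$$\|f\|_*^2=\min_c\int|f(u)-c|^2(1+|u|)^{-2q-2}du,\qquad \varrho(F,G)^2=\int(F-G)^2(1+|u|)^{2q+2}du.$$

Two members of $\mathcal F$ have the same mean, so $\int(F-G)du=0$. Integration by parts then gives, when $|\dot f|\le C(1+|u|)^q$,

$$\Big|\int f\,d(F-G)\Big|\le\|\dot f\|_*\,\varrho(F,G).\tag{7}$$

The estimator has three steps.

*Pilot.* Let $R_1,R_2,\dots$ enumerate the boxes with rational corners. Let $\mathcal S$ be the set of $(\beta,F)\in\mathcal B\times\mathcal F$ such that

$$\sum_l2^{-l}\Big|\mathbb P_{n_0}\big[1(w\in R_l)\,(Y-m(w,\beta,F))\big]\Big|\le n_0^{-1/4},\tag{8}$$

where $\mathbb P_{n_0}$ is the pilot average. Select $(\tilde\beta,\tilde F)\in\mathcal S$ and set $\tilde D(w)=\partial m(w,\tilde\beta,\tilde F)/\partial\beta'$. Let $\varepsilon$ be $n^{-1/2}$ plus the diameter of $\mathcal S$ in the metric $|\beta_1-\beta_2|+\varrho(F_1,F_2)$.

*Update.* Given a trial value $b$ and a scale $\lambda>0$, choose $d\times3$ matrices $W_1,\dots,W_n$ to minimize

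$$\mathbb P_n\operatorname{tr}(W\hat\Omega W')+\frac{\varepsilon}{\lambda^2}\big\|\mathbb P_nW\partial_uk(w,\cdot,b)\big\|_*^2\quad\text{subject to}\quad\mathbb P_nW\tilde D=I_d.\tag{9}$$

This is a quadratic program whose penalty measures the departure from validity. Set

$$T(b,\lambda)=b+\mathbb P_nW\big(Y-m(w,b,\tilde F)\big).$$

*Iteration.* Let $\lambda_j=2^jn^{-1/2}$, and let $J$ be the smallest $j\ge0$ with $\lambda_j\ge\varepsilon$. Round $\tilde\beta$ to a nearest point $b_J$ of $\lambda_J\mathbb Z^d$. For $j=J,\dots,1$, round $T(b_j,\lambda_j)$ to a nearest point $b_{j-1}$ of $\lambda_{j-1}\mathbb Z^d$. The estimator is

$$\hat\beta=T(b_0,\lambda_0).$$

If a step is undefined, $\hat\beta$ is set to a fixed value.

We iterate because validity depends on the unknown $\beta^*$ and the pilot may converge arbitrarily slowly. The rounding is Le Cam's discretization device (van der Vaart (1998), Section 5.7), applied at every scale.

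### 5.2 Asymptotic normality and efficiency

Let $a^\circ$ be the columnwise projection of $\Omega^{-1}D$ on $\{a\in\mathcal A:E[a'\Omega a]<\infty\}$, using the norm $(E[a'\Omega a])^{1/2}$. Put $\mathcal I_\Omega=E[a^{\circ\prime}D]$, so that $\mathcal I_\Sigma=\mathcal I$.

**Theorem 5.** *Let Assumptions 1, 6, 7 and 8 hold, and let $\mathcal I_\Omega$ be nonsingular. With $W^*=\mathcal I_\Omega^{-1}a^{\circ\prime}$,*

$$\hat\beta-\beta^*=\mathbb P_nW^*(w)\,(Y-m(w))+o_p(n^{-1/2}).$$

*Hence $\sqrt n(\hat\beta-\beta^*)\to_dN(0,E[W^*\Sigma W^{*\prime}])$. Under Assumption 2 the estimator is regular. If $\Omega=\Sigma$, its asymptotic variance is $\mathcal I^{-1}$.*

The proof is in the Appendix. No smoothness is required of $W^*$ or of the distribution of the instrument.

Theorem 3 lets us replace the identification and rank conditions by primitive ones.

**Corollary 2.** *Let Assumptions 1, 4, 5 and 6 hold, together with (K) and $\|\Sigma(w)\|\le C(1+|w|)^{2q}$. Suppose every $g(\cdot,\theta)$ has a transform that is real analytic on $(0,\infty)$. Suppose also that $g(\cdot,\theta)=g$ only at $\theta^*$, and that $X(w,\alpha)=z$ almost surely only at $\alpha^*$. If $\mathcal N=\{0\}$, then $\hat\beta$, computed with $\hat\Omega=(1+|w|)^{2q}I_3$, is root n consistent and asymptotically normal.*

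**Proof.** Bounded valid functions have finite $\Omega$-norm. Theorem 3(b) and the functions $(b(w),0,0)'$ therefore show that $\mathcal I_\Omega$ is nonsingular.

We verify Assumption 7 by a local version of Schennach's identification argument. Suppose $(\beta,F)$ reproduces $m$. The first coordinate gives $\alpha=\alpha^*$. The other two coordinates agree for every $z$, by continuity and positivity of $p$.

Let $\gamma_1$ and $\phi_1$ be the transforms of $g(\cdot,\theta)$ and $F$. On $(0,\infty)$ we have $\gamma\phi=\gamma_1\phi_1$ and $\dot\gamma\phi=\dot\gamma_1\phi_1$, and hence $\gamma\dot\phi=\gamma_1\dot\phi_1$. On an interval $(0,\epsilon)$ where $\gamma\phi\ne0$, this gives $\dot\phi/\phi=\dot\phi_1/\phi_1$. Thus $\phi=\phi_1$ and $\gamma=\gamma_1$ there.

By analyticity, $\gamma=\gamma_1$ on $(0,\infty)$. The zeros of $\gamma$ are isolated, so $F=F^*$. Finally, $g(\cdot,\theta)-g$ is a polynomial whose convolution with $F^*$ vanishes, so it is zero. ∎

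## 6 Examples

In these examples $z=w$ is observed, and $u$ and $\Delta x$ are independent normal variables. Unless $y$ is binary, $\Delta y$ is also an independent normal variable.

### 6.1 Rational fraction

Section 6.2 of the working paper version of Schennach (2007) simulates

$$g(t,\theta)=\theta_1+\theta_2t+\frac{\theta_3}{(1+t^2)^2},\qquad\theta_3\ne0.$$

This function is branched. Condition (N1) holds with $c=0$ for the first two coordinates and with $c=1/\theta_3$ for the third. Hence $\mathcal N=\mathbb R^3$.

By Theorems 1 and 3, none of the three coefficients has a regular root n estimator, for any instrument with finite moments. No choice of weighting functions can produce one.

### 6.2 Kinks and the role of the tail

For $g=\theta_1+\theta_2t+\theta_3\max(t,0)$ with $\theta_3\ne0$, we have $\kappa=-2/\zeta$. The operator $\Lambda$ corresponds to $f\mapsto f-t\dot f$, which sends $g$ to $\theta_1$ and $h_v$ to $v_1$. Hence $\mathcal N=\{v:v_1=0\}$. Both slopes have zero information. Under Assumption 5 and (K), the level at the kink has positive information.

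The tail condition in Theorem 2 cannot be weakened to $h_v(t)=O(1/|t|)$. Let $g=\theta e^{-t^2}\int_0^te^{s^2}ds$ with $\theta\ne0$, which behaves like $\theta/2t$ in both tails. Its transform is proportional to $\operatorname{sign}(\zeta)e^{-\zeta^2/4}$. So $\kappa=-\zeta/2$, and $\Lambda\gamma$ is a nonzero multiple of $\delta$. Condition (N2) fails for $v\ne0$, so $\mathcal N=\{0\}$. Under Assumption 5 and (K), Corollary 2 gives a root n estimator of this scale coefficient.

### 6.3 Binary choice

Let $y$ be binary with $g=G(\theta_1+\theta_2t)$ and $\theta_2>0$, where $G$ is the logistic, normal or Cauchy distribution function. Let $\psi$ be the transform of $\dot g$. For $\zeta>0$,

$$\gamma=i\psi/\zeta,\qquad\eta_v=(v_1\psi-iv_2\dot\psi)/\theta_2.$$

Since $\eta_v/\gamma\to0$ as $\zeta\downarrow0$, condition (N1) forces $c=0$. Then $h_v$ is a polynomial that vanishes at infinity, so $v=0$. Thus $\mathcal N=\{0\}$ for all three links.

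For the Cauchy link, $\psi=e^{ic_1\zeta-c_2|\zeta|}$ with $c_2>0$, so $g$ is branched. Assumption 3 holds because $g(1-g)\ge c/(1+|t|)$.

Now take $p(z)\propto\exp(-|z|^b)$ with $b>0$. Condition (K) holds for $b<1$, and the moment condition of Theorem 4(a) holds for $b\ge1$. With the Cauchy link, a regular root n estimator therefore exists if and only if $b<1$.

## 7 Conclusion

In this model, root n estimation demands much more than identification. Under our assumptions, the specification determines a subspace $\mathcal N$ about which no instrument carries first-order information. Krein's condition determines whether an instrument makes all other directions informative for every specification in the class. When the information is nonsingular, Theorem 5 gives conditions under which the bound is attained.

Three questions are not settled here. Zero information rules out regular root n estimation but does not determine the best attainable rate. Theorem 5 does not cover informative subvectors when $\mathcal I$ is singular. Finally, when (K) fails and $g$ is unbranched, we show only that $\mathcal K$ contains $\mathcal N$.

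## A Proofs

**Proof of Lemma 1.** Let $a$ be valid. Then $a'(Y-m)$ is orthogonal to $\rho_1$ and $\rho_2$. It is orthogonal to $\rho_3$ because $Y-k=(\Delta x,\ \Delta y,\ x^*\Delta y+y\Delta x)'$.

For the converse we use an elementary fact. Let $e$ and $\psi$ be integrable, with $E[e\mid\mathcal G]=0$ and $\psi$ measurable with respect to $(\mathcal G,e)$. Suppose $E[\psi\rho]=0$ for all bounded $(\mathcal G,e)$-measurable $\rho$ with $E[\rho\mid\mathcal G]=E[\rho e\mid\mathcal G]=0$. Then $\psi$ is affine in $e$, with $\mathcal G$-measurable coefficients.

To see this, let $\xi=\operatorname{sign}e-E[\operatorname{sign}e\mid\mathcal G]$. For bounded $(\mathcal G,e)$-measurable $f$, the function

$$\rho=f-E[f\mid\mathcal G]-\xi\,\frac{E[fe\mid\mathcal G]}{E[|e|\mid\mathcal G]}\qquad(0/0=0)$$

is bounded and meets both constraints. The equality $E[\psi\rho]=0$ says that $f$ is orthogonal to

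$$\psi-E[\psi\mid\mathcal G]-e\,\frac{E[\psi\xi\mid\mathcal G]}{E[|e|\mid\mathcal G]}.$$

Since $f$ is arbitrary, this variable is zero.

Now let $\psi(x,y,w)$ have mean zero and be orthogonal to $\mathcal T$. Apply the fact with $\mathcal G=\sigma(w,u,y)$ and $e=\Delta x$ to get

$$\psi=c_0(w,u,y)+c_1(w,u,y)\,(x-z+u).\tag{10}$$

Apply it to $c_0=E[\psi\mid w,u,y]$, with $\mathcal G=\sigma(w,u)$ and $e=\Delta y$. This shows that $c_0$ is affine in $y$. In both applications, the functions $\rho$ are admissible choices of $\rho_3$.

Fix $w$. By Assumption 2(i) and Fubini's theorem, there are $u_1\ne u_2$ for which (10) holds for product-almost every $(y,x)$, with $c_0$ affine in $y$. Since $x$ is nondegenerate given $w$, the two expressions have the same slope $c_1(y)$ and the same intercept. Hence

$$(u_2-u_1)\,c_1(y)=c_0(w,u_1,y)-c_0(w,u_2,y),$$

so $c_1$ is affine in $y$ too. For this $w$, $\psi$ is a linear combination of $1,x,y,xy$.

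Orthogonality to every $\rho_1$ gives $E[\psi\mid w]=0$. Therefore $\psi=a'(Y-m)$, where $a=\Sigma^{-1}E[(Y-m)\psi\mid w]$ is measurable. Finally, apply the fact to $E[\psi\mid u]$, with trivial $\mathcal G$ and $e=u$. This gives $E[\psi\mid u]=cu$. ∎

**Proof of Lemma 3.** On $(0,\epsilon)$, write

$$\gamma=\sum_ie_if_i,\qquad\dot\gamma=\sum_ie_if_i^\sharp.$$

Here $e_i=\zeta^{\lambda_i}(\log\zeta)^{l_i}$ for finitely many distinct pairs $(\lambda_i,l_i)$ with $\lambda_i\in[0,1)$. The functions $f_i$ and $f_i^\sharp$ are meromorphic at zero, and some may vanish identically.

Let $\tilde\sigma_0,\tilde\sigma_1$ be the formal Taylor series of $\sigma_0,\sigma_1$ at zero. The functions $\zeta^je_i$, $j\in\mathbb Z$, have distinct orders of magnitude as $\zeta\downarrow0$. Every coefficient in the asymptotic expansion of $\sigma_0\gamma+\sigma_1\dot\gamma$ must therefore vanish. This gives

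$$\tilde\sigma_0f_i+\tilde\sigma_1f_i^\sharp=0\quad\text{for all }i$$

in the field of formal Laurent series.

Some $f_i$ is nonzero, because $g$ is not a polynomial. Thus $\tilde\sigma_1=0$ would imply $\tilde\sigma_0=0$, which is excluded. The series $\kappa=-\tilde\sigma_0/\tilde\sigma_1$ equals $f_i^\sharp/f_i$ for this $i$, so it converges. Moreover $f_j^\sharp=\kappa f_j$ for every $j$, so $\dot\gamma=\kappa\gamma$ immediately to the right of zero.

The same argument applies on the left, with $|\zeta|$ in place of $\zeta$ in $e_i$. It produces the same series $-\tilde\sigma_0/\tilde\sigma_1$, and hence the same $\kappa$. ∎

**Proof of Lemma 4.** We adapt the product construction of Ingham (1934). Let

$$H(t)=\sqrt t+\sup_{|z|\le t}\log^+(1/p(z)).$$

This function is finite and increasing. Assumption 5 and (K) give $\int_1^\infty H(t)t^{-2}dt<\infty$.

For $j\ge1$, put $t_j=\inf\{t\ge1:H(t)\ge j\}$. Then

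$$\sum_j\frac1{t_j}=\int_1^\infty\#\{j:t_j<t\}\,\frac{dt}{t^2}\le\int_1^\infty H(t)\frac{dt}{t^2}<\infty.$$

Let $\ell_j=2e/t_j$, and choose $j_0$ with $\sum_{j\ge j_0}\ell_j\le\epsilon$. Let $V=\sum_{j\ge j_0}\ell_jU_j$, where the $U_j$ are independent and uniform on $[-1,1]$.

Integration by parts gives $|E[U_j^le^{i\tau U_j}]|\le\min(1,2/|\tau|)$ for every integer $l\ge0$. Expanding $V^l$ by the multinomial formula, we obtain

$$\big|E[V^le^{izV}]\big|\le\epsilon^l\prod_{j\ge j_0}\min\Big(1,\frac2{\ell_j|z|}\Big)\le C\epsilon^le^{-H(|z|)},\tag{11}$$

with $C$ independent of $l$. The last inequality holds because, for $|z|\ge1$, each factor with $j\le H(|z|)$ is at most $1/e$.

Taking $l=0$ shows that $V$ has a smooth density $\chi$. It is supported in $[-\epsilon,\epsilon]$. It is symmetric and unimodal, being a limit of convolutions of such densities, so $\chi(0)>0$.

Finally, write $f=\sum_lc_l(\zeta-\zeta_0)^l$, where $\sum_l|c_l|\epsilon^l<\infty$. Sum (11) over $l$ and use $e^{-H(|z|)}\le p(z)e^{-\sqrt{|z|}}$. ∎

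**Proof of Theorem 5.** Write $|W|_\Omega^2=\operatorname{tr}(W\Omega W')$, $V=\operatorname{tr}\mathcal I_\Omega^{-1}$ and $Z_n=\mathbb P_nW^*(Y-m)$.

*Step 1: the population weights.* Consider the functions

$$\Pi_\psi(w)=\int\partial_uk(w,u,\beta^*)\psi(u)\,du,$$

where $\psi$ is bounded, has compact support and integrates to zero. A function $a$ of finite $\Omega$-norm is valid exactly when $E[a'\partial_uk(w,u,\beta^*)]$, with $u$ held fixed, is constant in $u$. This is equivalent to $E[a'\Pi_\psi]=0$ for all $\psi$.

The projection theorem therefore gives

$$\Omega W^{*\prime}=(D-\Pi)\,\mathcal I_\Omega^{-1},\qquad E[W^*D]=I_d,\qquad E|W^*|_\Omega^2=V.\tag{12}$$

Each column of $\Pi$ is a limit of functions $\Pi_\psi$ in the norm $(E[f'\Omega^{-1}f])^{1/2}$.

*Step 2: the pilot.* Members of $\mathcal F$ satisfy $|F(u)-G(u)|\le C(1+|u|)^{-q-2}$. Helly's theorem, uniform integrability and dominated convergence show that $(\mathcal F,\varrho)$ is compact. By (7) and Assumption 6, both $m(w,\beta,F)$ and its $\beta$-derivative are Lipschitz in $(\beta,F)$, with constant $C(1+|w|)^q$.

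The criterion in (8) thus converges uniformly in probability to its population version. That limit is continuous and, by Assumption 7, vanishes only at the truth. At the truth, the criterion has expectation $O(n_0^{-1/2})$. It follows that $(\beta^*,F^*)\in\mathcal S$ with probability approaching one, and that $\varepsilon\to_p0$.

Fix $M\ge2+\sqrt d$ and let

$$\mathcal G_n=\{(b,j):0\le j\le J,\ b\in\lambda_j\mathbb Z^d,\ |b-\beta^*|\le M\lambda_j\}.$$

Note that $n^{-1/2}\le\lambda_j<2\varepsilon$. In Steps 3 to 5, $W$ solves (9) at $(b,\lambda_j)$, and all stochastic orders are uniform over $\mathcal G_n$.

*Step 3: the value of the program.* Let $e_i=\|\Omega^{-1/2}(\hat\Omega-\Omega)\Omega^{-1/2}\|$ at $w_i$. These variables tend to zero in probability. With probability approaching one, they are all bounded by a constant. Dominated convergence gives

$$\mathbb P_n\big[e^2|W^*|_\Omega^2\big]=o_p(1).\tag{13}$$

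Since $\mathbb P_nW^*\tilde D\to_pI_d$, the weights $(\mathbb P_nW^*\tilde D)^{-1}W^*$ are feasible with probability approaching one. By (13), their first term in (9) is $V+o_p(1)$.

For fixed $u$, the mean of $W^*\partial_uk(w,u,\beta^*)$ does not depend on $u$. By Assumption 8, its second moment is at most $C(1+|u|)^{2q}$. Hence

$$\|\mathbb P_nW^*\partial_uk(w,\cdot,\beta^*)\|_*=O_p(n^{-1/2}).$$

Replacing $\beta^*$ by $b$ adds $O_p(\lambda_j)$. The penalty of these weights is therefore $O_p(\varepsilon)=o_p(1)$. It follows that the minimizer satisfies

$$\mathbb P_n|W|_{\hat\Omega}^2\le V+o_p(1),\qquad\|\mathbb P_nW\partial_uk(w,\cdot,b)\|_*=O_p(\lambda_j/\sqrt\varepsilon).\tag{14}$$

The Cauchy–Schwarz inequality then gives $\mathbb P_n[|W|(1+|w|)^q]=O_p(1)$.

*Step 4: convergence of the weights.* The constraint in (9) and Step 2 give $\mathbb P_nWD=I_d+o_p(1)$. Since $\lambda_j/\sqrt\varepsilon\le2\sqrt\varepsilon$, the second bound in (14) gives

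$$\|\mathbb P_nW\partial_uk(w,\cdot,\beta^*)\|_*=o_p(1).$$

Thus $\mathbb P_nW\Pi_\psi=o_p(1)$ for every fixed $\psi$. Approximate each column of $\Pi$ by some $\Pi_\psi$, and bound the error using Cauchy–Schwarz and the law of large numbers. This gives $\mathbb P_nW\Pi=o_p(1)$.

By (12), $\mathbb P_n\operatorname{tr}(W\Omega W^{*\prime})=V+o_p(1)$. By (13), the same holds with $\hat\Omega$. Expanding the square and using (14),

$$\mathbb P_n|W-W^*|^2_{\hat\Omega}\le V-2V+V+o_p(1).$$

Consequently $\xi_n=\max_{\mathcal G_n}\mathbb P_n|W-W^*|_\Sigma^2\to_p0$.

*Step 5: one update.* We have

$$\begin{aligned}
T(b,\lambda_j)-\beta^*-Z_n={}&\big\{b-\beta^*-\mathbb P_nW\,(m(w,b,F^*)-m(w))\big\}\\
&+\mathbb P_nW\,\big(m(w,b,F^*)-m(w,b,\tilde F)\big)\\
&+\mathbb P_n(W-W^*)(Y-m).
\end{aligned}$$

The first term is $o_p(\lambda_j)$, by Taylor's theorem and $\mathbb P_nWD=I_d+o_p(1)$. By (7) and (14), the second is $O_p(\lambda_j/\sqrt\varepsilon)\,\varepsilon=o_p(\lambda_j)$.

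For the third term, condition on the pilot sample and on $w_1,\dots,w_n$. This fixes $\mathcal G_n$ and all the weights. The term then has mean zero and second moment at most $\xi_n/n$. There are at most $(2M+1)^d$ points of $\mathcal G_n$ at each scale. For $\tau>0$, the conditional probability that the term exceeds $\tau\lambda_j$ somewhere on $\mathcal G_n$ is at most

$$(2M+1)^d\,\frac{\xi_n}{\tau^2}\sum_{j\ge0}4^{-j}\to_p0.$$

We conclude that

$$\max_{(b,j)\in\mathcal G_n}\lambda_j^{-1}\,|T(b,\lambda_j)-\beta^*-Z_n|\to_p0.\tag{15}$$

*Step 6: iteration.* Consider the event on which $\mathcal S$ contains the truth, $|Z_n|\le M\lambda_0/2$, and the maximum in (15) is at most $1/2$. Its probability is at least $1-C/M^2-o(1)$, with $C$ independent of $M$.

On this event $|b_J-\beta^*|\le(1+\sqrt d/2)\lambda_J$, so $(b_J,J)\in\mathcal G_n$. If $(b_j,j)\in\mathcal G_n$ and $j\ge1$, then

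$$|b_{j-1}-\beta^*|\le\tfrac M2\lambda_0+\lambda_{j-1}+\tfrac{\sqrt d}2\lambda_{j-1}\le M\lambda_{j-1}.$$

By induction $(b_0,0)\in\mathcal G_n$. Applying (15) and letting $M\to\infty$ gives $\hat\beta-\beta^*=Z_n+o_p(n^{-1/2})$.

The central limit theorem gives asymptotic normality. Under Assumption 2, the influence function $W^*(Y-m)$ is orthogonal to $\mathcal T$ and has covariance $E[W^*D]=I_d$ with $S$. Regularity follows from Le Cam's third lemma. If $\Omega=\Sigma$, the variance is $\mathcal I^{-1}E[a^{\circ\prime}\Sigma a^\circ]\mathcal I^{-1}=\mathcal I^{-1}$. ∎
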